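\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{remark}[equation]{Remark}

\newcommand{\SU}{\mathsf{SU}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator*{\avg}{\mathbb{E}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
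\DeclarePairedDelimiter{\ev}{\langle}{\rangle}

\title[Shared random circuits]{Pairs of registers determine the spectral gap\\
of a shared random circuit up to a constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We run one random circuit on $m$ registers of $n\ge4$ qubits each
and ask how fast unitary errors make the registers independent.
The errors may be fixed, or drawn afresh at each step
with arbitrary correlations between registers.
When the shared circuit is the Random Pauli Rotation
or the Brickwork Random Unitary Circuit,
we prove that the spectral gap of the joint walk on $\SU(2^n)^m$ equals,
up to absolute constant factors,
the least mean infidelity between the errors of two registers.
The bound covers all finite dimensional unitary representations,
and its constants depend on neither $m$ nor $n$.

We also prove that, for $n\ge4$, every walk on $\SU(2^n)^m$
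whose step $(U_1,\dots,U_m)$ has a law invariant under simultaneous conjugation
has a gap between $2^{-32}\delta$ and $\delta/(1-4^{-n})$.
Here $\delta$ is the least mean infidelity between two of $\one,U_1,\dots,U_m$.
The main tool is an operator inequality for Heisenberg Hamiltonians
under entrywise multiplication of their coupling matrices.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A random circuit is a list of instructions,
and the same list can be sent to many quantum registers.
Perfect registers then carry identical unitaries forever.
If each register makes its own errors, the unitaries drift apart,
and they may converge to independent Haar random unitaries.
Baer and Haah~\cite{BH26} proved that, on one register,
the Random Pauli Rotation and the Brickwork Random Unitary Circuit
have constant spectral gaps.
We ask for the spectral gap of the joint walk on many registers.

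One slow mode is easy to see: the fidelity between two registers has to decay.
There could be much slower modes that involve many registers and are invisible in every pair.
This happens for abelian groups.
The uniform distribution on $\{(z_1,z_2,z_3)\in\mathsf U(1)^3:z_1z_2z_3=1\}$
mixes every pair of coordinates in one step and never mixes the triple.
We show that, for registers of at least four qubits driven by either of these circuits,
no mode is slower than the slowest pair by more than an absolute constant factor.

\begin{definition}
For a probability measure $\nu$ on a compact group and a unitary representation $\rho$,
let $M(\nu,\rho)=\avg_{U\sim\nu}\rho(U)$ be the moment operator.
As in~\cite{BH26}, the spectral gap is
\[
  \Delta(\nu)=1-\sup_\rho\norm{M(\nu,\rho)},
\]
where $\rho$ ranges over the nontrivial irreps.
The \emph{infidelity} of $U,V\in\SU(2^n)$ is
$r(U,V)=1-4^{-n}\abs{\Tr U^\dagger V}^2$.
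For $\nu$ on $\SU(2^n)^m$, we put $U_0=\one$ and define
\[
  \delta(\nu)=\min_{1\le x<y\le m}\ \avg_{U\sim\nu}r(U_x,U_y),
  \qquad
  \delta_0(\nu)=\min_{0\le x<y\le m}\ \avg_{U\sim\nu}r(U_x,U_y).
\]
\end{definition}

\begin{definition}
We study two kinds of walks on $\SU(2^n)^m$.
\begin{itemize}
\item \emph{Shared Random Circuit} $\nu^\eta$.
Let $\eta$ be a distribution on $\SU(2^n)$, the circuit,
and let $\nu$ be any distribution on $\SU(2^n)^m$, the errors.
In each step, draw $V,V'\sim\eta$ and $W\sim\nu$ independently,
and apply $VW_xV'$ to register $x$ for every $x$.
A point mass $\nu$ describes a fixed miscalibration of each register.

\item \emph{Isotropic walk}.
The step $(U_1,\dots,U_m)$ has the same law as
$(VU_1V^\dagger,\dots,VU_mV^\dagger)$ for every $V\in\SU(2^n)$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:main}
Let $n\ge4$.
\begin{enumerate}
\item For all $m\ge2$ and all $\eta$ and $\nu$ (see~\ref{thm:shared}),
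\[
  2^{-32}\,\Delta(\eta)^2\,\delta(\nu)\ \le\ \Delta(\nu^\eta)\ \le\ \frac{\delta(\nu)}{1-4^{-n}}.
\]
\item For all $m\ge1$ and every isotropic $\nu$ (see~\ref{thm:isotropic}),
\[
  2^{-32}\,\delta_0(\nu)\ \le\ \Delta(\nu)\ \le\ \frac{\delta_0(\nu)}{1-4^{-n}}.
\]
\end{enumerate}
\end{theorem}

The Random Pauli Rotation~\cite{HLT25} applies $e^{\ii\theta P}$
for a uniform nonidentity Pauli operator $P$ and a uniform angle $\theta$.
The Brickwork Random Unitary Circuit applies two staggered layers
of Haar random two-qubit gates on a chain.
The main theorem of~\cite{BH26} states that $\Delta(\eta)>2^{-4}$ for the first
and $\Delta(\eta)>2^{-53}$ for the second.
Dong and Fan~\cite{DF26} have since calculated the second gap, which exceeds $1/5$.
For both circuits, part~(1) therefore reads
$\Delta(\nu^\eta)=\Theta(\delta(\nu))$ with absolute constants.

No structure is required of the errors, so the theorem applies to generic ones.

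\begin{corollary}[See \S\ref{sec:applications}]\label{cor:generic}
Let $n\ge4$ and $2\le m\le\exp(4^n/16)$.
Draw $W_1,\dots,W_m$ once, independently from the Haar measure,
and let $\nu$ be the point mass at $(W_1,\dots,W_m)$.
If $\eta$ is the Random Pauli Rotation,
then $\Delta(\nu^\eta)\ge2^{-41}$ with probability at least $1-\exp(-4^n/8)$.
\end{corollary}

The infinitesimal form of part~(2) is a statement about Heisenberg models.
Let $\Omega_{xy}$ denote the $\SU(2^n)$ spin interaction between sites $x$ and $y$,
normalized as in~\eqref{eq:Omega}.

\begin{corollary}[See \S\ref{sec:applications}]\label{cor:heisenberg}
Let $n\ge4$, let $v_1,\dots,v_m\in\RR^d$, and put $v_0=0$ and
\[
  e=(2^n-2^{-n})\min_{0\le x<y\le m}\abs{v_x-v_y}^2 .
\]
In every nontrivial irrep of $\SU(2^n)^m$,
\[
  \sum_{x,y=1}^m(v_x\cdot v_y)\,\Omega_{xy}\ \succeq\ 2^{-31}e .
\]
The eigenvalue $e$ occurs in an irrep that is nontrivial on one or two sites.
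\end{corollary}

For $\mathsf U(1)$ the corresponding energies are $\abs{\sum_x a_xv_x}^2$
with $a\in\mathbb Z^m\setminus\{0\}$, and minimizing them is a shortest vector problem.
For $\SU(2^n)$ with $n\ge4$, the closest pair gives the answer up to a constant.

\subsection{Previous work}

The qualitative ancestor of~\ref{thm:main} is the Goursat--Ribet lemma~\cite{Rib76}:
a subgroup of a finite product of perfect groups
that surjects onto every pair of factors is the whole product.
The closest quantitative results that we know concern finite groups.
Gowers and Viola~\cite{GV19} showed that a convolution of enough pairwise uniform distributions
on $\mathsf{SL}(2,q)^m$ is pointwise close to uniform,
and Derksen and Viola~\cite{DV24} reduced the number of factors needed.
That number grows with $m$.
To our knowledge, a comparison of the joint gap with pair data that is uniform in $m$
has not appeared for unitary groups, even in a fixed dimension.

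Another line of work constructs particular expanding generating sets.
For direct powers of finite simple groups this is done in~\cite{Kas07,BK23,LS26},
and obstructions are studied in~\cite{Jez26}.
For one copy of $\SU(d)$ it is done in~\cite{ABH+26}, using~\cite{BH26}.
Our result is a criterion that applies to every error distribution.

That a gap forces distinct representations to be far apart
was observed by de la Harpe, Robertson, and Valette~\cite{HRV93}.
Our upper bounds are instances of this,
and the eigenvalue involved is the decay parameter of randomized benchmarking~\cite{EAZ05}.
Pisier~\cite{Pis15} used $\exp(\Omega(d^2))$ pairwise separated quantum expanders in dimension $d$
to obtain a gap in the representations $U_x\otimes\bar U_y$.
Corollary~\ref{cor:generic} has the same number of registers and covers all representations.

Theorems in which a small representation determines a gap
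go back to Aldous' conjecture, proved in~\cite{CLR10}.
For one register, exact results of this type are in~\cite{DF26}.
We lose a constant factor, which we have not optimized.

\subsection{Proof ideas}

Let $\Pi$ project onto the vectors that are invariant
when the same unitary is applied to all registers.
Both parts of~\ref{thm:main} reduce to a bound on $\Pi M(\nu,\rho)\Pi$.
An error $W$ carries a Pauli axis $Z$ to the axes $W_xZW_x^\dagger$.
We use their Gram matrix $k$ as the coupling matrix of a Heisenberg Hamiltonian $Q(k)$.
A fourth moment estimate shows that, if $W^{-1}$ barely moves a vector out of the range of $\Pi$,
then the vector lies mostly in the low energy space of $Q(k)$.
This is an operator form of the Paley--Zygmund argument.
See~\S\ref{sec:twisted}.

The energy is easy to bound when $k$ is close to the identity matrix.
It is then at least $p/4$, where $p$ is the number of registers on which $\rho$ is nontrivial.
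A matrix with small off-diagonal entries need not be close to the identity,
but an entrywise product of about $\log p$ such matrices is.
To return from the product to its factors, we prove on the range of $\Pi$ that
\[
  Q(kk')\ \preceq\ \tfrac14\big(Q(k)Q(k')+Q(k')Q(k)\big)+\tfrac72\big(Q(k)+Q(k')\big).
\]
Each use of this inequality costs a factor of $4$.
After $O(1/\delta)$ steps of the walk and an averaging,
the couplings are so small that about $\log_8p$ factors suffice.
The total cost is then of order $p^{2/3}$, while the energy is of order $p$.
The surplus is exponential in the number of factors, so each factor contracts by a constant.
See~\S\ref{sec:heisenberg}.

The product inequality comes from expanding a product of Hamiltonians,
as in Knabe's method~\cite{Kna88} and its use in~\cite{BH26}.
Here the expansion is a Bochner identity in the spirit of~\cite{BE85},
and its unfavorable term is absorbed by a matrix version of Hardy's inequality.
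Filtering by the number of factors was suggested by the valuation argument
for relative property~(T)~\cite{Sha99,Kas07}.

\subsection{Conventions and remarks}

Throughout, $N=2^n\ge16$, $D=N^2-1$, and $G=\SU(N)$.
The registers form a finite set $X$,
and $L\cong G$ is the diagonal subgroup of $G^X$, with Haar measure $\mu(L)$.
Given a finite dimensional unitary representation $\rho$ of $G^X$ on $\calH$,
we write $\calH_0$ for the space of $L$-invariant vectors and $\Pi$ for the projector onto it.
The squared norm of an array of vectors is the sum of the squared norms of its entries.
We write $\{A,B\}=AB+BA$.

Let $\rho_x$ be the derivative of $\rho$ in the factor $x$,
extended linearly to all complex $N\times N$ matrices with $\rho_x(\one)=0$.
Then $\rho_x(T)^\dagger=\rho_x(T^\dagger)$ and
$[\rho_x(T),\rho_y(T')]=\delta_{xy}\rho_x([T,T'])$.
Let $T_1,\dots,T_D$ be the nonidentity Pauli operators divided by $\sqrt N$.
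They form an orthonormal basis of the traceless matrices,
in which the adjoint representation $\Ad$ is real orthogonal.
With $e_{ab}$ the matrix units, put
\begin{equation}\label{eq:Omega}
  \Omega_{xy}=\sum_\alpha\rho_x(T_\alpha)\rho_y(T_\alpha)=\sum_{a,b}\rho_x(e_{ba})\rho_y(e_{ab}).
\end{equation}
An irrep of $G^X$ is a tensor product of irreps of $G$.
We call $x$ \emph{active} if its factor is nontrivial.
For active $x$ the Casimir operator $\Omega_{xx}$ is a scalar,
which is at least its value $D/N$ in the defining representation.
For other $x$ we have $\rho_x=0$.

\begin{remark}[The pair mode]\label{rem:pair}
For $x\ne y$, consider the nontrivial irrep $\rho(W)=\Ad(W_x)\otimes\Ad(W_y)$.
Here $\calH_0$ is spanned by the unit vector $\omega=D^{-1/2}\sum_\alpha T_\alpha\otimes T_\alpha$.
Since $\Tr\Ad(U)=\abs{\Tr U}^2-1$,
\begin{equation}\label{eq:kappa}
  \kappa_{xy}:=\ev{\omega,M(\nu,\rho)\omega}
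  =\avg_{W\sim\nu}\frac{\abs{\Tr W_x^\dagger W_y}^2-1}{D}
  =1-\frac{N^2}{D}\avg_{W\sim\nu}r(W_x,W_y).
\end{equation}
In particular, $-1/D\le\kappa_{xy}\le1-\delta(\nu)$.
\end{remark}

\section{Heisenberg Hamiltonians}\label{sec:heisenberg}

In this section and the next, $\rho$ is a nontrivial irrep of $G^X$ with $\calH_0\neq0$.
For a function $f:X\to\CC$, define $E_{ab}(f)=\sum_xf(x)\rho_x(e_{ab})$.
These operators satisfy
\begin{equation}\label{eq:relations}
\begin{gathered}
  E_{ab}(f)^\dagger=E_{ba}(\bar f),\qquad
  \sum_aE_{aa}(f)=0,\qquad
  E_{ab}(1)\Pi=0,\\
  [E_{ab}(f),E_{cd}(f')]=\delta_{bc}E_{ad}(ff')-\delta_{ad}E_{cb}(ff').
\end{gathered}
\end{equation}
Consequently,
\begin{equation}\label{eq:contract}
  \sum_b[E_{ab}(f),E_{bd}(f')]=NE_{ad}(ff').
\end{equation}
The operators $\tilde E_{ab}(f)=-E_{ba}(f)$ also satisfy~\eqref{eq:relations}.

A \emph{coupling} is a real positive semidefinite matrix $k$ on $X\times X$ with unit diagonal.
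Equivalently, $k(x,y)=\sum_{f\in\calF}f(x)f(y)$
for a finite list $\calF$ of real functions with $\sum_{f\in\calF}f^2=1$.
We write $kk'$ for the \emph{entrywise} product of two couplings.
It is a coupling, with list $(ff')_{f\in\calF,f'\in\calF'}$.
Let $\calY$ be the list of all $E_{ab}(f)$ with $f\in\calF$, which is closed under adjoints.
Define
\begin{equation}\label{eq:Q}
  Q(k)=\frac1N\sum_{x,y}k(x,y)\,\Omega_{xy}=\frac1N\sum_{Y\in\calY}Y^\dagger Y .
\end{equation}
The first expression makes sense for every real symmetric $k$.
It is linear in $k$ and is positive semidefinite whenever $k$ is.
The operator $Q(k)$ commutes with $\rho(L)$, so it preserves $\calH_0$.
For the all-ones coupling it vanishes on $\calH_0$.

Given $\phi\in\calH_0$, we abbreviate $\ev{O}=\ev{\phi,O\phi}$.
For two couplings with operator lists $\calY$ and $\calY'$, put
\begin{equation}\label{eq:h}
  h(k,k')=\frac1{2N^2}\sum_{Y\in\calY,\,Y'\in\calY'}\big(\norm{YY'\phi}^2+\norm{Y'Y\phi}^2\big).
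\end{equation}

\begin{proposition}\label{prop:product}
Let $k,k'$ be couplings, $Q=Q(k)$, $Q'=Q(k')$, and $\phi\in\calH_0$. Then
\begin{align}
  h(k,k')&=\tfrac12\ev{\{Q,Q'\}}+2\ev{Q(kk')}-\ev{Q+Q'},\label{eq:bochner}\\
  h(k,k')&\le\ev{\{Q,Q'\}}+6\ev{Q+Q'},\label{eq:hessian}\\
  \ev{Q(kk')}&\le\tfrac14\ev{\{Q,Q'\}}+\tfrac72\ev{Q+Q'}.\label{eq:product}
\end{align}
\end{proposition}

By~\eqref{eq:bochner}, $h$ does not depend on the choice of lists.
The proof uses the following lemma.
For matrices with commuting entries,
the Frobenius norm of a product is at most the product of the Frobenius norms.
The lemma bounds the correction caused by the commutators.

\begin{lemma}\label{lem:frobenius}
Let $\phi\in\calH_0$.
Let $(\Theta_{ij})$ be a rectangular matrix of functions on $X$
with $\sum_i\bar\Theta_{ij}\Theta_{ij'}=\delta_{jj'}$,
and let $f_j$ be functions on $X$, one for each column. Then
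\[
  \sum_{i,a,d}\norm[\Big]{\sum_{j,b}E_{ab}(\Theta_{ij})E_{bd}(f_j)\phi}^2
  \le\sum_{i,j,j'}\sum_{a,b,c,d}\norm{E_{ab}(\bar\Theta_{ij})E_{cd}(f_{j'})\phi}^2
  +N^2\sum_{j,b,d}\norm{E_{bd}(f_j)\phi}^2 .
\]
The same bound holds if $E$ is replaced by $\tilde E$ on the left.
\end{lemma}

\begin{proof}
Fix $d$. For $s=(i,a)$ and $t=(j,b)$, write
$O_{st}=E_{ab}(\Theta_{ij})$ and $\xi_t=E_{bd}(f_j)\phi$. Then
\[
  \sum_s\norm[\Big]{\sum_tO_{st}\xi_t}^2
  =\sum_{s,t,t'}\ev{O_{st'}^\dagger\xi_t,\,O_{st}^\dagger\xi_{t'}}
  +\sum_{t,t'}\ev[\Big]{\xi_t,\sum_s[O_{st}^\dagger,O_{st'}]\,\xi_{t'}} .
\]
By Cauchy--Schwarz, the first sum has modulus at most
$\sum_{s,t,t'}\norm{O_{st}^\dagger\xi_{t'}}^2$.
For $t'=(j',b')$, \eqref{eq:contract} and the hypothesis on $\Theta$ give
$\sum_s[O_{st}^\dagger,O_{st'}]=N\delta_{jj'}E_{bb'}(1)$.
Since $E_{bb'}(1)\phi=0$, another use of~\eqref{eq:contract} gives
\[
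  \sum_{b'}E_{bb'}(1)E_{b'd}(f_j)\phi=NE_{bd}(f_j)\phi .
\]
So the second sum equals $N^2\sum_t\norm{\xi_t}^2$. Now sum over $d$.

Only~\eqref{eq:relations} was used, so the argument applies to $\tilde E$.
The right-hand side is the same for $E$ and $\tilde E$.
\end{proof}

\begin{proof}[Proof of~\ref{prop:product}]
We evaluate $C=\sum_{Y\in\calY}[Y^\dagger,[Y,NQ']]$ in two ways.
Since $\calY$ is closed under adjoints, expanding the commutators gives
\begin{equation}\label{eq:C}
  \ev{C}=N^2\ev{\{Q,Q'\}}-2\sum_{Y,Y'}\norm{Y'Y\phi}^2 .
\end{equation}
On the other hand, \eqref{eq:relations} and $\sum_{f\in\calF}f^2=1$ imply
\[
  \sum_Y[Y^\dagger,[Y,Y']]=2NY',
  \qquad
  \sum_{Y,Y'}[Y,Y']^\dagger[Y,Y']=2N^2Q(kk').
\]
By the Leibniz rule,
\[
  [Y^\dagger,[Y,Y'^\dagger Y']]
  =[Y^\dagger,[Y,Y'^\dagger]]\,Y'+Y'^\dagger[Y^\dagger,[Y,Y']]
  -[Y,Y']^\dagger[Y,Y']-[Y^\dagger,Y']^\dagger[Y^\dagger,Y'] .
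\]
Summing over $Y$ and $Y'$ gives $C=4N^2Q'-4N^2Q(kk')$.
Comparison with~\eqref{eq:C} yields
\[
  \frac1{N^2}\sum_{Y,Y'}\norm{Y'Y\phi}^2=\tfrac12\ev{\{Q,Q'\}}+2\ev{Q(kk')}-2\ev{Q'} .
\]
Averaging this with the same identity for $k$ and $k'$ exchanged proves~\eqref{eq:bochner}.

Next, \eqref{eq:contract} can be written as
\[
  NE_{ad}(ff')\phi=\sum_bE_{ab}(f)E_{bd}(f')\phi-\sum_b\tilde E_{db}(f')\tilde E_{ba}(f)\phi .
\]
Take squared norms and sum over $a,d$, $f\in\calF$, and $f'\in\calF'$.
The left-hand side becomes $N^3\ev{Q(kk')}$.
On the right, use $\norm{u-u'}^2\le2\norm u^2+2\norm{u'}^2$ and apply~\ref{lem:frobenius},
with $\Theta$ the single column $\calF$ for the first term
and the single column $\calF'$ for the second. We obtain
\[
  N^3\ev{Q(kk')}\le4N^2h(k,k')+2N^3\ev{Q+Q'} .
\]
Since $N\ge16$,
\begin{equation}\label{eq:hardy}
  \ev{Q(kk')}\le\tfrac14h(k,k')+2\ev{Q+Q'} .
\end{equation}
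Substituting \eqref{eq:hardy} into \eqref{eq:bochner} proves~\eqref{eq:hessian}.
Substituting \eqref{eq:hessian} into \eqref{eq:hardy} proves~\eqref{eq:product}.
\end{proof}

Define a positive contraction on $\calH_0$ by
\[
  R(k)=\big(\one+Q(k)/16\big)^{-1}.
\]

\begin{corollary}\label{cor:sandwich}
For all couplings $k,k'$ and all real $s\ge7$, we have on $\calH_0$
\[
  R(k)\big(s+\tfrac14Q(kk')\big)R(k)\ \preceq\ s+Q(k').
\]
\end{corollary}

\begin{proof}
Dropping the positive semidefinite term $Q(s+Q')Q/256$ and then using~\eqref{eq:product},
\[
  R(k)^{-1}(s+Q')R(k)^{-1}\ \succeq\ s+Q'+\tfrac s8Q+\tfrac1{16}\{Q,Q'\}\ \succeq\ s+\tfrac14Q(kk').
  \qedhere
\]
\end{proof}

\subsection{Random couplings}

The next theorem is the step in which the number of registers drops out.

\begin{theorem}\label{thm:random}
Let $k$ be a random coupling with $\avg[k(x,y)^2]\le2^{-7}$ for all $x\ne y$. Then
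\[
  \norm{\avg R(k)}\le1-2^{-14}.
\]
\end{theorem}

\begin{proof}
Let $p$ be the number of active registers, and choose the integer $\tau\ge1$ with
$8^{\tau-2}<p\le8^{\tau-1}$.
Let $k_1,\dots,k_\tau$ be independent copies of $k$.
Put $K_t=k_1\cdots k_t$, with $K_0$ the all-ones coupling, and define on $\calH_0$
\[
  S_t=\one+\frac{Q(K_t)}{8\cdot4^t},\qquad P=R(k_\tau)\cdots R(k_1).
\]
Then $S_0=\one$.
Corollary~\ref{cor:sandwich} with $s=8\cdot4^{t-1}$ gives $R(k_t)S_tR(k_t)\preceq S_{t-1}$.
Hence
\begin{equation}\label{eq:iterate}
  P^\dagger S_\tau P\preceq\one .
\end{equation}

Call the sample \emph{good} if $\sum K_\tau(x,y)^2\le1/4$,
where the sum is over ordered pairs of distinct active registers.
By independence and Markov's inequality, it fails to be good with probability at most
\[
  4p^2\,2^{-7\tau}\le2^{-\tau-4}.
\]
For a good sample, the restriction of $K_\tau$ to the active registers
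is at least half the identity matrix. Therefore
\[
  Q(K_\tau)\succeq\frac1{2N}\sum_x\Omega_{xx}\succeq\frac{pD}{2N^2}\ge\frac p4,
  \qquad
  S_\tau\succeq1+2^{\tau-11}\ge(1+2^{-11})^\tau .
\]
The last inequality holds because $(1+\epsilon)^\tau\le1+\epsilon(2^\tau-1)$
for $\epsilon\in[0,1]$, by convexity.
So \eqref{eq:iterate} gives $\norm P\le\theta^\tau$ for a good sample,
where $\theta=(1+2^{-11})^{-1/2}$ lies in $[\frac12,1-2^{-13}]$.
For every sample, $\norm P\le1$.

The operator $\avg R(k)$ is self-adjoint, and $\avg P=(\avg R(k))^\tau$. Hence
\[
  \norm{\avg R(k)}^\tau\le\avg\norm P
  \le\theta^\tau+2^{-\tau-4}(1-\theta^\tau)
  \le\theta^\tau+\tau\theta^{\tau-1}\frac{1-\theta}2
  \le\Big(\frac{1+\theta}2\Big)^\tau .
\]
The third inequality uses $1-\theta^\tau\le\tau(1-\theta)$ and $\theta\ge\frac12$,
and the fourth uses convexity.
Finally, $(1+\theta)/2\le1-2^{-14}$.
\end{proof}

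\section{Twisted Pauli rotations}\label{sec:twisted}

Fix a nonidentity Pauli operator $Z$.
For $W\in G^X$, the matrices $A_x=W_xZW_x^\dagger$ are traceless, self-adjoint, and unitary.
Define
\[
  k_W(x,y)=\frac1N\Tr A_xA_y,\qquad
  J_W=\frac{\sqrt D}N\sum_x\rho_x(A_x),\qquad
  F_W=\one-\rho(W)\Pi\rho(W)^\dagger .
\]
The matrix $k_W$ is a coupling, with list $f_\beta(x)=N^{-1/2}\Tr A_xT_\beta$, $1\le\beta\le D$.
Up to normalization, the self-adjoint operator $J_W$ generates the rotation $(e^{\ii\theta A_x})_x$.
This rotation lies in $WLW^{-1}$, so $J_W$ vanishes on the range of $\rho(W)\Pi$. Thus
\begin{equation}\label{eq:FJ}
  F_WJ_W=J_W .
\end{equation}

\begin{proposition}\label{prop:transfer}
Let $W^1,\dots,W^s\in G^X$ and $k=\frac1s\sum_ik_{W^i}$. On $\calH_0$,
\[
  \frac1s\sum_{i=1}^s\Pi F_{W^i}\Pi\ \succeq\ \frac{\one-R(k)}{46s}.
\]
\end{proposition}

We deduce this from the second and fourth moments of $J_W$.

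\begin{lemma}\label{lem:moments}
For $W\in G^X$ we have $\Pi J_W^2\Pi=Q(k_W)\Pi$. For $\phi\in\calH_0$,
\[
  \norm{J_W^2\phi}^2\le23\,h(k_W,k_W)+19\ev{Q(k_W)} .
\]
\end{lemma}

\begin{proof}[Proof of~\ref{prop:transfer}]
Let $\psi\in\calH_0$, $Q=Q(k)$, and $\phi=(Q+16)^{-1}\psi\in\calH_0$. Put
\[
  a=\ev{\psi,(\one-R(k))\psi}=\ev{\psi,Q\phi}=\ev{\phi,Q(Q+16)\phi}.
\]
A list for $k$ is obtained by concatenating the lists for the $k_{W^i}$ and dividing by $\sqrt s$.
All terms of~\eqref{eq:h} are nonnegative, so $\sum_ih(k_{W^i},k_{W^i})\le s^2h(k,k)$.
By~\ref{lem:moments} and~\eqref{eq:hessian},
\[
  \frac1s\sum_i\norm{J_{W^i}^2\phi}^2
  \le23s\big(2\ev{Q^2}+12\ev{Q}\big)+19\ev{Q}\le46s\,a .
\]
Now the first claim of~\ref{lem:moments}, \eqref{eq:FJ}, and Cauchy--Schwarz give
\[
  a=\frac1s\sum_i\ev{F_{W^i}\psi,J_{W^i}^2\phi}
  \le\Big(\frac1s\sum_i\ev{\psi,F_{W^i}\psi}\Big)^{1/2}(46s\,a)^{1/2}.
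\]
Squaring proves the claim.
\end{proof}

\subsection{Moment calculation}

\begin{proof}[Proof of~\ref{lem:moments}]
Write $J=J_W$, $Q=Q(k_W)$, $h=h(k_W,k_W)$, and $q=\ev{Q}$.
Let $A_{ij}$ be the function $x\mapsto(A_x)_{ij}$, and put
\[
  Y_{\alpha\beta}=\sum_xf_\beta(x)\rho_x(T_\alpha),
  \qquad
  \xi_{\alpha\alpha',\beta\beta'}=\frac1NY_{\alpha\beta}Y_{\alpha'\beta'}\phi .
\]
Recall that $\rho_x(\one)=0$ and $\Tr A_x=0$.
So, apart from zero terms, the three lists
$(Y_{\alpha\beta})$, $(E_{ab}(f_\beta))$, and $(N^{-1/2}E_{ab}(A_{ij}))$
differ by unitary changes of basis. Hence
\begin{equation}\label{eq:bases}
\begin{gathered}
  \sum Y_{\alpha\beta}^2=NQ,\qquad \norm{\xi}^2=h,\\
  \sum\norm{E_{ab}(A_{ij})\phi}^2=N^2q,\qquad
  \sum\norm{E_{ab}(A_{ij})E_{cd}(A_{i'j'})\phi}^2=N^4h,
\end{gathered}
\end{equation}
where all indices are summed.

\emph{Averaging over $L$.}
Conjugating $J$ by the diagonal element $V\in L$ gives
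\[
  J(V)=\sqrt{D/N}\,\sum_{\alpha,\beta}\Ad(V)_{\alpha\beta}Y_{\alpha\beta}.
\]
By Schur orthogonality, $\avg_{V\sim\mu(L)}J(V)^2=Q$. This proves the first claim.
Since $\phi$ is $L$-invariant, $\norm{J^2\phi}=\norm{J(V)^2\phi}$ for every $V$, and
\[
  J(V)^2\phi=D\sum(\Ad\otimes\Ad)(V)_{\alpha\alpha',\beta\beta'}\,\xi_{\alpha\alpha',\beta\beta'} .
\]
We use the standard decomposition of $\Ad\otimes\Ad$,
which follows from the Littlewood--Richardson rule and the Weyl dimension formula~\cite{FH91}.
It consists of the trivial representation, two copies of $\Ad$,
and four further pairwise inequivalent irreps $\lambda$ of dimensions
\[
  \tfrac14N^2(N-1)(N+3),\qquad\tfrac14N^2(N+1)(N-3),\qquad\tfrac14(N^2-1)(N^2-4)\ \text{(twice)}.
\]
For $N\ge16$, each of these four dimensions is at least $N^4/5$.
The two copies of $\Ad$ are the orthogonal images of the isometric intertwiners
\[
  T_\gamma\mapsto c_\pm^{-1/2}\sum_{\alpha,\alpha'}
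  \Tr\big(T_\gamma(T_\alpha T_{\alpha'}\pm T_{\alpha'}T_\alpha)\big)\,T_\alpha\otimes T_{\alpha'},
  \qquad c_+=2N-\frac8N,\quad c_-=2N .
\]
To check $c_\pm$, note that a nonidentity Pauli operator is proportional to the product of
$N^2/2-2$ ordered commuting pairs and $N^2/2$ ordered anticommuting pairs
of nonidentity Pauli operators. Each such pair contributes $4/N$.

Let $\xi^0,\xi^\pm,\xi^\lambda$ be the diagonal blocks of the array $\xi$ in this decomposition,
the blocks $\xi^\pm$ being taken with respect to the two intertwiners.
Their squared norms sum to at most $h$, and $\xi^0=Q\phi/D$.
Averaging $\norm{J(V)^2\phi}^2$ over $V$ by Schur orthogonality gives
\begin{equation}\label{eq:schur}
  \norm{J^2\phi}^2
  =\norm{Q\phi}^2+D\norm{\xi^++\xi^-}^2+\sum_\lambda\frac{D^2}{\dim\lambda}\norm{\xi^\lambda}^2 .
\end{equation}
The first term is at most $h+2q$ by~\eqref{eq:bochner}, and the last is at most $5h$.

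\emph{The adjoint blocks.}
Each of $c_\pm\xi^\pm$ is a signed sum of four arrays. One of them is
\[
  u_{\gamma\zeta}=\sum\Tr(T_\gamma T_{\alpha'}T_\alpha)\Tr(T_\zeta T_\beta T_{\beta'})\,
  \xi_{\alpha\alpha',\beta\beta'} .
\]
The other three arise by reversing the last two factors in one trace or in both.
Using $\sum_\beta f_\beta(x)T_\beta=A_x/\sqrt N$ and
$\sum_\alpha T_\alpha\otimes\rho_x(T_\alpha)=\sum_{a,b}e_{ba}\otimes\rho_x(e_{ab})$, we find
\[
  u_{\gamma\zeta}=\frac1{N^2}\sum_{a,d,i,l}(T_\gamma)_{ad}(T_\zeta)_{li}
  \sum_{j,b}E_{ab}(A_{ij})E_{bd}(A_{jl})\phi .
\]
Since $A_x$ is unitary, \ref{lem:frobenius} applies for each $l$
with $\Theta=(A_{ij})$ and the functions $A_{jl}$.
Bessel's inequality, the relation $\bar A_{ij}=A_{ji}$, and~\eqref{eq:bases} then give
\[
  \norm u^2\le\frac1{N^4}\sum_{a,d,i,l}\norm[\Big]{\sum_{j,b}E_{ab}(A_{ij})E_{bd}(A_{jl})\phi}^2
  \le h+q .
\]
Reversing the first trace replaces $E$ by $\tilde E$ and transposes $T_\gamma$.
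Reversing the second transposes $T_\zeta$ and every $A_x$,
which is still unitary and has the same entries.
So all four arrays have squared norm at most $h+q$, and
\[
  D\norm{\xi^++\xi^-}^2\le16D\Big(\frac1{c_+}+\frac1{c_-}\Big)^2(h+q)
  \le16\Big(\frac{N^2-2}{N^2-4}\Big)^2(h+q)\le17(h+q).
\]
Adding the bounds on the three terms of~\eqref{eq:schur} gives $23h+19q$.
\end{proof}

\section{Shared Random Circuits and isotropic walks}\label{sec:walks}

\begin{theorem}\label{thm:core}
Let $\abs X\ge2$, let $\nu$ be any probability measure on $G^X$,
and let $\rho$ be a representation of $G^X$ with no nonzero invariant vector. Then
\[
  \norm{\Pi M(\nu,\rho)\Pi}\le1-2^{-32}\delta(\nu).
\]
\end{theorem}

\begin{proof}
We may assume that $\rho$ is irreducible, $\calH_0\ne0$, and $\delta=\delta(\nu)>0$.
Let $\ell=\lceil2/\delta\rceil\le3/\delta$.
With $\check\nu$ the law of $W^{-1}$ for $W\sim\nu$, put
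\[
  \nu'=\big(\mu(L)*\nu*\mu(L)*\check\nu*\mu(L)\big)^{*\ell}.
\]
Then $M(\nu',\rho)=(BB^\dagger)^\ell$, where $B=\Pi M(\nu,\rho)\Pi$.

The same formula holds in the pair representation of~\ref{rem:pair},
where the moment operator of $\nu'$ is $\kappa_{xy}^{2\ell}$ times the projector onto $\omega$.
With $z=Z/\sqrt N$, we have
\[
  k_W(x,y)=\sqrt D\,\ev[\big]{\omega,(\Ad(W_x)\otimes\Ad(W_y))(z\otimes z)},
  \qquad\ev{\omega,z\otimes z}=D^{-1/2}.
\]
Hence, for $x\neq y$,
\[
  0\le\avg_{W\sim\nu'}k_W(x,y)=\kappa_{xy}^{2\ell}\le\max(e^{-4},D^{-2})\le2^{-4}.
\]

Draw $W^1,\dots,W^s\sim\nu'$ independently with $s=2^8$, and let $k=\frac1s\sum_ik_{W^i}$.
Since $\abs{k_W(x,y)}\le1$, we have $\avg[k(x,y)^2]\le2^{-8}+1/s=2^{-7}$.
Take the expectation of~\ref{prop:transfer} and apply~\ref{thm:random}. On $\calH_0$,
\[
  \avg_{W\sim\nu'}\Pi F_W\Pi\ \succeq\ \frac{2^{-14}}{46\cdot2^8}\ \ge\ 2^{-28}.
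\]
For a unit vector $\psi\in\calH_0$, Jensen's inequality now gives
\[
  \norm{(BB^\dagger)^\ell\psi}^2
  =\norm[\Big]{\avg_{W\sim\nu'}\Pi\rho(W)^\dagger\psi}^2
  \le1-\avg_{W\sim\nu'}\ev{\psi,F_W\psi}\le1-2^{-28}.
\]
Therefore $\norm B^{4\ell}\le1-2^{-28}$, and
$\norm B\le1-2^{-28}/(4\ell)\le1-2^{-32}\delta$.
\end{proof}

\begin{theorem}[implying~\ref{thm:main}(1)]\label{thm:shared}
For $m\ge2$ and probability measures $\eta$ on $G$ and $\nu$ on $G^m$,
\[
  2^{-32}\Delta(\eta)^2\delta(\nu)\le\Delta(\nu^\eta)\le\frac{N^2}D\delta(\nu).
\]
\end{theorem}

\begin{proof}
Let $\rho$ be a nontrivial irrep of $G^m$,
and let $M_\eta$ be the moment operator of $\eta$ in the restriction of $\rho$ to $L$.
It is the identity on $\calH_0$.
It preserves the orthogonal complement, where its norm is at most $1-\Delta(\eta)$.
So $M_\eta=\Delta(\eta)\Pi+(1-\Delta(\eta))C$ for a contraction $C$.
It follows that $M(\nu^\eta,\rho)=M_\eta M(\nu,\rho)M_\eta$
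is a convex combination of contractions
in which $\Pi M(\nu,\rho)\Pi$ has weight $\Delta(\eta)^2$.
The lower bound follows from~\ref{thm:core}.

In the pair representation, $\ev{\omega,M(\nu^\eta,\rho)\omega}=\kappa_{xy}$.
The upper bound follows from~\eqref{eq:kappa}.
\end{proof}

\begin{theorem}[implying~\ref{thm:main}(2)]\label{thm:isotropic}
For $m\ge1$ and an isotropic probability measure $\nu$ on $G^m$,
\[
  2^{-32}\delta_0(\nu)\le\Delta(\nu)\le\frac{N^2}D\delta_0(\nu).
\]
\end{theorem}

\begin{proof}
We add a register that never moves.
Let $\tilde\nu$ be the law of $(\one,U_1,\dots,U_m)$ on $G^{m+1}$,
so that $\delta(\tilde\nu)=\delta_0(\nu)$.
Given a nontrivial irrep $\rho$ of $G^m$ on $\calH$,
let $G^{m+1}$ act on $\End(\calH)$, with the Hilbert--Schmidt inner product, by
\[
  \tilde\rho(V,U_1,\dots,U_m)\,O=\rho(U_1,\dots,U_m)\,O\,\rho(V,\dots,V)^\dagger .
\]
This representation has no nonzero invariant vector.
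The vectors invariant under the diagonal subgroup of $G^{m+1}$
form the commutant $\mathcal C$ of $\{\rho(V,\dots,V):V\in G\}$.
By isotropy, $M=M(\nu,\rho)$ lies in $\mathcal C$.
The compression of $M(\tilde\nu,\tilde\rho)$ to $\mathcal C$ is left multiplication by $M$.
Its norm is $\norm M$, because $\mathcal C$ contains the top spectral projector of $M^\dagger M$.
The lower bound follows from~\ref{thm:core}.

For the upper bound, use~\eqref{eq:kappa} when $1\le x<y$.
When $x=0$, use the irrep $\Ad(U_y)$,
whose moment operator has normalized trace $1-(N^2/D)\avg r(\one,U_y)$.
\end{proof}

\begin{remark}
Suppose that $t$ parallel queries are distributed among the registers in any fixed way.
The diamond norm of a map on $nt$ qubits is at most $2^{nt}$ times its $2$-to-$2$ norm;
see~\cite{BHH16}.
So, for $n\ge4$ and either circuit of~\cite{BH26},
after $O\big((nt+\log\frac1\epsilon)/\delta(\nu)\big)$ steps
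the averaged channel is within diamond distance $\epsilon$
of the one given by independent Haar random unitaries on the registers.
\end{remark}

\section{Generic errors and ground energies}\label{sec:applications}

\begin{proof}[Proof of~\ref{cor:generic}]
For Haar random $U\in G$, the moment $\avg\abs{\Tr U}^{2t}$
is the dimension of the commutant of the representation $U^{\otimes t}$.
By Schur--Weyl duality this is at most $t!$.
Hence $\avg\exp(\abs{\Tr U}^2/2)\le2$, and
$\Pr[\abs{\Tr U}^2>N^2/2]\le2e^{-N^2/4}$.
By a union bound over pairs, $\delta(\nu)\ge1/2$
except with probability at most $m^2e^{-N^2/4}\le e^{-N^2/8}$.
Apply~\ref{thm:shared} with the bound $\Delta(\eta)>2^{-4}$ of~\cite{BH26}.
\end{proof}

\begin{proof}[Proof of~\ref{cor:heisenberg}]
Fix a nontrivial irrep $\rho$, and let $H$ be the operator in the statement.
Let $g_1,\dots,g_D$ be independent standard Gaussian vectors in $\RR^d$,
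and let $\nu_\epsilon$ be the joint law of
\[
  U_x=\exp\Big(\ii\epsilon\sum_\alpha(g_\alpha\cdot v_x)T_\alpha\Big),\qquad1\le x\le m .
\]
This law is isotropic. As $\epsilon\to0$, Taylor expansion gives
\[
  M(\nu_\epsilon,\rho)=\one-\frac{\epsilon^2}2H+O(\epsilon^3),
  \qquad
  \avg r(U_x,U_y)=\epsilon^2\frac DN\abs{v_x-v_y}^2+O(\epsilon^3).
\]
So~\ref{thm:isotropic} implies
$\frac12\epsilon^2\lambda_{\min}(H)\ge2^{-32}\epsilon^2e-O(\epsilon^3)$,
which gives the lower bound.

Suppose that the minimum defining $e$ is attained at $x<y$.
If $x=0$, then $H=e$ in the defining representation on site $y$.
Otherwise, take the defining representation on site $x$ and its dual on site $y$.
The $L$-invariant vector is unique up to scale, and it is an eigenvector of $H$ with eigenvalue $e$.
\end{proof}

\begin{remark}
The proof needs a lower bound on $N$ to absorb \eqref{eq:hardy} into \eqref{eq:bochner},
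and we do not know whether~\ref{thm:main} holds for $n\le3$.
Isotropy cannot simply be dropped from part~(2):
independent uniform Clifford unitaries have $\delta_0=1-4^{-n}$ and gap zero.
We do not know whether an arbitrary walk on $G^m$ has a gap comparable, uniformly in $m$,
to the least gap of its two-register marginals.
\end{remark}

\end{document}
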